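\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}
\newtheorem{MyThe}{Theorem}
\newtheorem{MyCor}{Corollary}
\newtheorem{MyLem}{Lemma}
\newtheorem{MyDef}{Definition}

\begin{document}
\begin{frontmatter}
\title{The Optimal Exponential Convergence Rate of Stratified Gradient Methods with Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stratified gradient method chooses a class, receives a random record of that class, and updates a limited memory. This paper determines the best exponential convergence rate of such methods. For $N$ records in classes of sizes $N_1,\dots,N_C$ and $S$ bits of memory, put $T_*=\sum_j\big(N_j^2/S+N_j\ln(eN_j)\big)$. If the objective is smooth and strongly convex with condition number $\kappa$, a small relative error $\varepsilon$ costs $\Theta(T_*\sqrt\kappa\,\ln(1/\varepsilon))$ draws, once the dimension exceeds a polynomial in $\kappa$ and $\ln(N/\varepsilon)$. If every component is also smooth and convex, and $\kappa\le T_*^{9/10}$, it costs $\Theta(T_*\ln(1/\varepsilon)/\ln N)$ draws in every dimension. The lower bounds cover all randomized methods. The upper bounds hold whenever a few vectors fit in memory. Thus the price of a small memory multiplies the whole iteration count. The main tool is a general simulation theorem, which replaces $T$ draws by $O(1+T/T_*)$ rounds of exact parallel queries with a controlled loss in success probability.
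\end{abstract}
\end{frontmatter}

\section{Introduction}
Given a training set of $N$ records, we study the problem
\begin{equation}\label{eq:cost}
\min_{W\in\mathbb R^d}J(W)=\frac1N\sum_{i=1}^NJ_i(W),
\end{equation}
where $J_i$ is the loss on record $i$. The records are divided into $C$ classes of sizes $N_1,\dots,N_C$. They are reached by stratified sampling: the method names a class and receives a uniformly random member of it.

The standard ways to converge exponentially on (\ref{eq:cost}) use a table with one entry per record \cite{SAG,SAGA}, or ordered passes through the data \cite{SVRG}. Chen, Zhang, Zhang and Li \cite{MSTGD} sought to avoid both. Their method MSTGD keeps one vector per class and iterates
\begin{equation}\label{eq:mstgd}
G_j^k=p_j^kG_j^{k-1}+q_j^k\nabla J_{\xi_j^k}(W_k),\qquad
W_{k+1}=W_k-h\sum_{j=1}^C\frac{N_j}{N}G_j^k,
\end{equation}
where $\xi_j^k$ is a random record of class $j$. They state a rate $\lambda^{2(k-k_0)}$ with $\lambda<1$ independent of $N$. The proof of their Theorem 2 replaces $\sum_{i=1}^kp^{2(k-i)}$, which is at least one, by a quantity tending to zero, so that rate is not established. The question behind it remains: \emph{what exponential rate can memory and stratification actually provide?}

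We answer it for all methods with $S$ bits of memory. The answer is governed by
\begin{equation}\label{eq:Tstar}
T_*=\sum_{j=1}^C\left(\frac{N_j^2}{S}+N_j\ln(eN_j)\right).
\end{equation}
We call $T_*$ the census time, since $O(T_*)$ draws suffice to count every record exactly once. For classes of equal size it is $N^2/(CS)+N\ln(eN/C)$.

There are three contributions.
\begin{itemize}
\item A simulation theorem converts any $S$-bit method with $T$ draws into an algorithm with $O(1+T/T_*)$ rounds of exact queries (Theorem \ref{th:sim}). It uses neither convexity nor smoothness.
\item When smoothness and strong convexity are assumed of $J$ only, as in \cite{MSTGD}, the optimal rate is $\exp(-\Theta(T/(T_*\sqrt\kappa)))$ (Theorem \ref{th:general}).
\item When the components are smooth and convex and $\kappa\le T_*^{9/10}$, the optimal rate is $N^{-\Theta(T/T_*)}$, already in dimension one (Theorem \ref{th:convex}). No initial phase of length $k_0$ can make the rate independent of $N$ (Corollary \ref{cor:lambda}).
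\end{itemize}
Both exponents are tight up to absolute constants, for arbitrary class sizes. The paper is theoretical and reports no experiments.

\subsection{Related works}
The usual lower bounds for (\ref{eq:cost}) let the method choose its records and place no limit on memory \cite{AB,WS}. Arjevani \cite{Arj} showed that hiding the index of the sampled record forces $\Omega(N^2)$ draws. Arjevani, Daniely, Jegelka and Lin \cite{ADJL} obtained linear convergence in that model. Here the index is visible, and the difficulty is to remember which indices have occurred.

The closest work concerns the random-query model of Raz and Zhan \cite{RZ}. They studied coupon collection with bounded memory and proved a time--space product of order $N^2$ for computing parity or majority with zero error. Dinur \cite{Dinur} extended this to bounded error, up to logarithms. Garg, Sundaresan and Velusamy \cite{GSV} developed an information-complexity measure for the model. The scale $N^2/S$ comes from this line of work, where it is the cost of one summation. An optimizer needs many summations, each depending on the earlier ones, and it may try to overlap or reuse them. Our lower bounds show that it must pay the cost at every stage.

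Memory lower bounds are also known for nonsmooth convex optimization with exact gradients \cite{MSSV,MNS}. They compare memory with the dimension. On our problems a few vectors would suffice if exact gradients were available.

\subsection{Notation and basic definition}
\begin{MyDef}\label{def:method}
An $S$-bit method has at most $2^S$ states. In one \emph{draw} it chooses a class from its state and receives the index $i$ of a fresh uniform record of that class. It may then evaluate $J_i$ and $\nabla J_i$ at up to $N$ adaptively chosen points, after which it moves to a new state. Its output is a function of its final state. Computation within a draw is unrestricted. All rules may depend on the number of draws made and on a free random string independent of the data and the samples.
\end{MyDef}
\begin{itemize}
\item We allow $S=\infty$, in which case $N_j^2/S=0$.
\item $a$ and $A$ denote small and large positive absolute constants.
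\item Throughout, $S\ge\log_2N$, and $N\ge N_0$ for an absolute constant $N_0$. Note that $N\le T_*\le2N^2$.
\item $|\cdot|$ is the Euclidean norm, $x_+=\max(x,0)$, and $H_n=\sum_{k\le n}1/k$.
\item $W_*$ is the minimizer of $J$, and $J_*=J(W_*)$.
\end{itemize}

\section{Properties of the census statistic}
\subsection{A full gradient from random draws}
A \emph{census} adds up the gradients of all records at one point, skipping repeated draws. It treats the classes one after another.

For a class of size $n$, let $s=2^\ell$ be the largest power of two not exceeding $\min(n,S/10)$. Cut the class into segments of $s$ consecutive indices, the last possibly shorter. Finishing each segment before opening the next would lose a factor $\ln s$. We therefore keep segments open at positions $0,\dots,\ell$ and work in phases.
\begin{itemize}
\item When a phase starts, the next segment, if there is one, enters position $0$.
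\item A drawn record is counted if its segment is open and it has not been counted before.
\item The phase ends when, for each $k$, the segment at position $k$ has at most $\lfloor s/2^{k+1}\rfloor$ uncounted records. All segments then advance one position, and the one at position $\ell$ leaves.
\end{itemize}
Let $\bar G(W)$ be the average of the counted gradients, each rounded to the grid $q\mathbb Z^d$.

\begin{MyLem}\label{lem:census}
Suppose a bound $\Gamma\ge|\nabla J(W)|$ is known. The census takes $O(T_*)$ draws in expectation, and $|\bar G(W)-\nabla J(W)|\le q\sqrt d/2$. Besides $W$, it stores at most $S/2+O(d\ln(N(1+\Gamma/q)))$ bits.
\end{MyLem}

\subsection{A short run can do without one record}
Fix the data and the random string of a method. Run it for $t$ draws from a given time and state, and let $P$ be the law of the resulting state. Let $P^i$ be the corresponding law when record $i$ is \emph{withheld}, so that draws from its class are uniform on the other members. If there are no other members, a request for that class aborts the run, and $P^i$ may have mass less than one.

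\begin{MyLem}\label{lem:window}
If $t\le T_*/1000$, then every set $F$ of states satisfies
\[
P(F)\le2N^{-4}+2N^6\sum_{i=1}^NP^i(F).
\]
\end{MyLem}

Such a run may see every record many times. Even so, almost every state it reaches would also be reached, with at most polynomially smaller probability, if a suitable record were absent. This multiplicative form can be applied to arbitrarily many consecutive windows.

\section{Algorithms based on the census statistic}
The upper bounds come from placing the census inside two known methods. We use the normalization of Section \ref{sec:assume}, and $[\cdot]_q$ denotes rounding to $q\mathbb Z^d$. Algorithm \ref{alg:acc} is Nesterov's method \cite{Nes}, and Algorithm \ref{alg:svrg} is SVRG \cite{SVRG}. Both have constant step sizes and store $O(1)$ vectors. They evaluate at most one and two gradients per draw, respectively.

\begin{algorithm}
\caption{Accelerated descent with a census}\label{alg:acc}
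\begin{algorithmic}[1]
\STATE Set $W=Z=0$ and $\tau=\kappa^{-1/2}$
\FOR{$k=1,\dots,K$}
\STATE Let $Y=(W+\tau Z)/(1+\tau)$ and compute $\bar G(Y)$
\STATE $W\leftarrow[Y-\bar G(Y)/\kappa]_q$,\quad $Z\leftarrow[(1-\tau)Z+\tau Y-\tau\bar G(Y)]_q$
\ENDFOR
\STATE Return $W$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Variance-reduced descent with a census}\label{alg:svrg}
\begin{algorithmic}[1]
\STATE Set $W=0$, $m=\lceil T_*\rceil$ and $h=(\kappa m)^{-1/2}$
\FOR{$k=1,\dots,K$}
\STATE Set $Y=W$, compute $\bar G(Y)$, and choose $m'$ uniformly in $\{0,\dots,m-1\}$
\FOR{$m'$ steps}
\STATE Choose class $j$ with probability $N_j/N$ and draw $i$ from it
\STATE $W\leftarrow\big[\mathrm{Proj}_{[-2,2]^d}\big(W-h(\nabla J_i(W)-\nabla J_i(Y)+\bar G(Y))\big)\big]_q$
\ENDFOR
\ENDFOR
\STATE Return $W$
\end{algorithmic}
\end{algorithm}

\section{The optimal linear convergence rate}
Section \ref{sec:assume} gives the assumptions, Section \ref{sec:sim} the simulation theorem, and Section \ref{sec:rates} the resulting rates. All proofs are in the Appendix.

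\subsection{Background and assumptions}\label{sec:assume}
By rescaling $J$ and $W$, we normalize the strong convexity constant and the initial gap. Let $\kappa\ge2$.
\begin{itemize}
\item $A_1)$ Every $J_i$ is continuously differentiable, and $\nabla J$ is $\kappa$-Lipschitz.
\item $A_2)$ $J$ is $1$-strongly convex, and $J(0)-J_*\le1$.
\item $A_3)$ Every $J_i$ is convex, and every $\nabla J_i$ is $\kappa$-Lipschitz.
\end{itemize}
Let $T_{\rm gen}(\varepsilon)$ be the least $T$ for which some $S$-bit method with $T$ draws achieves $J(W)-J_*\le\varepsilon$, with probability at least $2/3$, on every problem satisfying $A_1$ and $A_2$. It is infinite if no such method exists. Define $T_{\rm cvx}(\varepsilon)$ in the same way with $A_3$ added.

\subsection{General result for methods with bounded memory}\label{sec:sim}
A \emph{dictionary} consists of known $C^1$ functions $\varphi_0$ and $\varphi_\alpha$, where $\alpha$ ranges over a finite set $\mathcal A$. An unknown vector $z\in[-1,1]^{\mathcal A}$ defines the objective
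\[
J^z=\varphi_0+\sum_\alpha z_\alpha\varphi_\alpha.
\]
A \emph{sharing} of $z$ is an array $X$ with $|X_{i,\alpha}|\le5N^2$ and $\frac1N\sum_iX_{i,\alpha}=z_\alpha$. It defines components
\begin{equation}\label{eq:share}
J_i=\varphi_0+\sum_\alpha X_{i,\alpha}\varphi_\alpha
\end{equation}
whose average is $J^z$.

Call $\alpha$ \emph{active} at $W$ if $\varphi_\alpha(W)\neq0$ or $\nabla\varphi_\alpha(W)\ne0$. In one \emph{round}, a parallel algorithm names at most $N^3$ points and learns $z_\alpha$ for every $\alpha$ active at any of them. Its memory is unlimited.

\begin{MyThe}[Simulation]\label{th:sim}
Fix a dictionary and an $S$-bit method with $T\ge1$ draws. Put $t=\lfloor T_*/1000\rfloor$ and $R=\lceil T/t\rceil$. There is a randomized parallel algorithm with $2R$ rounds that has the following property for every $z$ and every Borel set $\mathcal W$. If the output of the method lies in $\mathcal W$ with probability at least $2/3$ on every sharing of $z$, then the output of the parallel algorithm on $z$ lies in $\mathcal W$ with probability at least
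\[
\tfrac13\,e^{-\|z\|_1}N^{-14R}.
\]
\end{MyThe}

The loss is polynomial per round. It is harmless for problems in which each round saved requires an unlikely guess. The next definition describes such problems.

\begin{MyDef}\label{def:tree}
Let $\beta$ be a positive integer and $Q=32\beta N$. An $(M,\beta)$-tree is a dictionary indexed by the non-root nodes of the complete $Q$-ary tree of depth $M$, together with a relation ``$W$ touches $\alpha$'', such that:
\begin{enumerate}
\item every point touches the root, and at most $\beta$ nodes of each depth;
\item a node is active at $W$ only if $W$ touches it or its parent.
\end{enumerate}
Each leaf defines a vector $z$, the indicator of the path to that leaf.
\end{MyDef}

\begin{MyLem}\label{lem:tree}
Consider an $(M,\beta)$-tree with $M\ge96$. Suppose that, for every leaf and every sharing of its vector, the output of an $S$-bit method touches that leaf with probability at least $2/3$. Then the method makes at least $aMT_*$ draws.
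\end{MyLem}

\subsection{Convergence results}\label{sec:rates}
\begin{MyThe}[Smooth and strongly convex objective]\label{th:general}
Let $0<\varepsilon\le a\kappa^{-2}$.
\begin{enumerate}
\item If $d\ge A\kappa^3\ln^2(1/\varepsilon)\ln(\kappa N)$, then
$T_{\rm gen}(\varepsilon)\ge aT_*\sqrt\kappa\,\ln(1/\varepsilon)$.
\item If $S\ge Ad\ln(N\kappa d/\varepsilon)$, then Algorithm \ref{alg:acc} gives
$T_{\rm gen}(\varepsilon)\le AT_*\sqrt\kappa\,\ln(1/\varepsilon)$.
\end{enumerate}
\end{MyThe}

The dimension needed in part 1 is only polylogarithmic in $N/\varepsilon$. In that dimension the two bounds match for every $S$ above a polynomial in $\kappa$ and $\ln(N/\varepsilon)$. In particular, the lower bound does not come from an inability to store the answer.

\begin{MyThe}[Smooth and convex components]\label{th:convex}
Let $d\ge1$ and $0<\varepsilon\le N^{-A}$.
\begin{enumerate}
\item For every $\kappa\ge2$, we have $T_{\rm cvx}(\varepsilon)\ge aT_*\ln(1/\varepsilon)/\ln N$.
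\item If $\kappa\le T_*^{9/10}$ and $S\ge Ad\ln(N\kappa d/\varepsilon)$, then Algorithm \ref{alg:svrg} gives $T_{\rm cvx}(\varepsilon)\le AT_*\ln(1/\varepsilon)/\ln N$.
\end{enumerate}
\end{MyThe}

Two consequences concern the form of guarantee and the sampling schedule in \cite{MSTGD}.

\begin{MyCor}\label{cor:lambda}
Let $0<\lambda<1$ and $k_0\ge0$. Suppose that an $S$-bit method with $b$ draws per iteration satisfies $E[J(W_k)-J_*]\le\lambda^{2(k-k_0)}$ on all problems obeying $A_1$--$A_3$, at some $k\ge2k_0$ with $\lambda^{2(k-k_0)}\le N^{-A}$. Then
\[
1-\lambda\le Ab\ln N/T_*.
\]
\end{MyCor}

A constant prefactor can be absorbed into $k_0$. Hence a uniform guarantee of this form for all large $k$ forces $1-\lambda=O(b\ln N/N)$. This holds for any $k_0$, even with unlimited memory.

\begin{MyCor}\label{cor:cyclic}
Suppose that the classes have a common size at least two and are visited in a fixed cyclic order, as in (\ref{eq:mstgd}). Then all the lower bounds above hold with $T_*+N^2/S$ in place of $T_*$.
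\end{MyCor}

Stratification can therefore divide the memory term by $C$, but drawing once from each class in turn gives up this gain.

\section{Comparison of related works}
\subsection{Methods based on historical gradients}
SAG and SAGA store $N$ gradients. For classes of equal size $n$, the first term of (\ref{eq:Tstar}) is at most the second once $S\ge n/\ln(en)$. Within the ranges of Theorems \ref{th:general} and \ref{th:convex}, a few vectors and that many additional bits are as good as unlimited memory, up to a constant factor. Below this level the optimal exponent is proportional to $S$.

Hannah, Liu, O'Connor and Yin \cite{HLOY} found that SVRG can gain a logarithmic factor on well-conditioned sums. This is the source of the factor $\ln N$ in Theorem \ref{th:convex}.

\subsection{Lower bounds and sampling strategies}
The case $C=N$ is ordinary indexed access, and $C=1$ is sampling with replacement. For $C=1$, embedding parity in a quadratic and applying \cite{Dinur} gives a cost of order $N^2/S$ at high accuracy, up to logarithms. That bound does not grow with $\kappa$ or $1/\varepsilon$. Theorem \ref{th:general} multiplies it by $\sqrt\kappa\,\ln(1/\varepsilon)$, with no logarithmic loss.

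Several ingredients of the proofs are known. Hiding a value from any $N-1$ of its summands is additive secret sharing. Lower bounds on rounds of parallel queries go back to Nemirovski \cite{Nem}. The instance for Theorem \ref{th:general} modifies Nesterov's chain \cite{Nes} by inserting flat regions, an idea taken from Woodworth and Srebro \cite{WS}. Our flat regions are cones, so they work at all scales without a dimension polynomial in $1/\varepsilon$.

\subsection{Limits of the results}
The theorems concern high accuracy, and their constants are not optimized. The memory term matters only when $S$ is smaller than the largest class. The hard components in Theorem \ref{th:general} need not be convex, and their smoothness constants exceed $\kappa$, although they are polynomial in $N\kappa$ and independent of $\varepsilon$. Under $A_3$ with $\kappa>T_*^{9/10}$, we do not determine the optimal rate.

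\section{Appendix}
This appendix contains the proofs, in the order of the statements.

\subsection{Proof of Lemma \ref{lem:census}}
\begin{proof}
A segment leaves only when all its records have been counted, so each record is counted exactly once. This gives the error bound. In units of $q$, each coordinate of the final sum is an integer of magnitude at most $N(1+\Gamma/q)$. We accumulate it modulo an integer larger than twice this bound. No bound on the individual gradients is then needed.

The uncounted records at position $k$ form a subset of size at most $s/2^k$ of a segment. There are at most $(e2^k)^{s/2^k}$ such subsets. All positions together therefore need at most
\[
s\sum_{k\ge0}2^{-k}\log_2(e2^k)\le5s\le S/2
\]
bits. The class and phase counters need $O(\ln N)$ more.

Consider a segment that starts a phase with at most $u=s/2^k$ uncounted records. If it has missed its target after $xn$ draws, then more than $u/2$ of these records were never drawn. This has probability at most $2^ue^{-xu/2}$. Summing over $u\ge1$, the phase lasts more than $xn$ draws with probability at most $4e^{-x/2}$ for each integer $x\ge3$. Its expected length is thus at most $6n$.

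A class takes $\lceil n/s\rceil+\ell$ phases, which is $O(n^2/S+n\ln(en))$ draws in expectation. Summing over the classes concludes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:window}}
\begin{proof}
Put $g_j=\lfloor N_j/2\rfloor$ and $K_j=\lfloor N_j/(128S)\rfloor$.

\medskip\noindent\emph{Case 1: $t<\sum_jK_jg_j$.}
In every run, some class $j$ is drawn fewer than $K_jg_j$ times. Call this event $B_j$. Fix $j$ with $K_j\ge1$, and write $n,g,K$ for $N_j,g_j,K_j$.

Generate the draws from class $j$ in advance and cut them into blocks of length $g$. Let $\Pi_k$ be the time and state just after block $k$ has been used. If the run ends earlier, let $\Pi_k$ be its final time and state. With $\Pi_0$ the initial pair, this is a Markov chain. Each $\Pi_k$ takes at most $(t+1)2^S\le N^22^S\le8^S$ values.

For $i$ in class $j$, let $E_{k,i}$ be the event that block $k$ does not contain $i$. Its probability is $\pi=(1-1/n)^g\ge1/2$. Define
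\[
r_{k,i}=\frac{\Pr(E_{k,i}\mid\Pi_{k-1},\Pi_k)}{\pi}\in[0,2].
\]
Block $k$ is independent of the past, so $r_{k,i}$ has conditional mean one given $\Pi_0,\dots,\Pi_{k-1}$. Conditioning on $E_{k,i}$ is the same as withholding $i$ during that block. By Bayes' rule, each trajectory $\Pi=(\Pi_1,\dots,\Pi_K)$ of positive probability satisfies
\begin{equation}\label{eq:ratio}
P^i(\Pi)=P(\Pi)\prod_{k=1}^Kr_{k,i}.
\end{equation}

We next bound the deviations of the $r_{k,i}$ by the usual exponential-moment argument. Indicators of empty bins are negatively associated \cite{DR}. In particular, for nonnegative functions of the individual indicators that are all increasing or all decreasing, the mean of the product is at most the product of the means. With Hoeffding's lemma, this gives
\[
E\exp\Big(\sum_iv_i(\mathbf 1_{E_{k,i}}-\pi)\Big)\le e^{|v|^2/8}
\]
whenever the entries of $v$ have one sign.

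Fix $\Pi_{k-1}$, and condition on a value of $\Pi_k$ of probability $\varrho$. Put $\Delta_i=\pi(r_{k,i}-1)$. Jensen's inequality gives $\langle v,\Delta\rangle\le|v|^2/8+\ln(1/\varrho)$. Taking $v=4\Delta_+$ and $v=-4(-\Delta)_+$ and adding, we get $|\Delta|^2\le\ln(1/\varrho)$. Summing over $k$,
\begin{equation}\label{eq:energy}
\sum_i\sum_k(r_{k,i}-1)^2\le4\ln\frac1{P(\Pi)}.
\end{equation}

There are at most $8^{SK}$ trajectories. Except with probability $N^{-5}$, we therefore have
\[
\ln(1/P(\Pi))\le SK\ln8+5\ln N\le6SK.
\]
The right side of (\ref{eq:energy}) is then at most $24SK\le n/4$. So some $i$, depending on $\Pi$, has $\sum_k(r_{k,i}-1)^2\le1/4$. For this $i$,
\[
\prod_kr_{k,i}\ \prod_k(2-r_{k,i})=\prod_k\big(1-(r_{k,i}-1)^2\big)\ge\frac34.
\]
For each fixed $i$, the product $\prod_k(2-r_{k,i})$ is nonnegative with mean one. Except with a further probability $N^{-5}$, it is at most $N^6$ for all $i$. Outside the two exceptional events, (\ref{eq:ratio}) gives $P(\Pi)\le2N^6P^i(\Pi)$ for some $i$.

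On $B_j$, the pair $\Pi_K$ consists of the final time and state. Summing over the trajectories that end at the final time in a state of $F$,
\[
P(F\cap B_j)\le2N^{-5}+2N^6\sum_{i\text{ in class }j}P^i(F).
\]
A sum over $j$ proves the lemma in this case.

\medskip\noindent\emph{Case 2: $t\ge\sum_jK_jg_j$.}
Put $\Lambda=\sum_jN_jH_{N_j}\ge N$. We have $K_jg_j\ge N_j^2/(384S)-N_j/3$ and $\ln(eN_j)\le2H_{N_j}$. Hence
\[
1000t\le T_*\le384t+130\Lambda,
\]
and so $t\le\Lambda/2$.

Generate the draws of all classes in advance. Let $U$ be the sum over the classes of the number of draws needed to see the whole class. The run can see every record only if $U\le t$. The variable $U$ is a sum of independent geometric variables with means $N_j/k$, $1\le k\le N_j$. Their means add up to $\Lambda$, and their second moments to at most $4\sum_jN_j^2$.

For $G\ge0$ and $x\ge0$ we have $Ee^{-xG}\le\exp(-xEG+x^2EG^2/2)$. Chernoff's bound then gives
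\[
\Pr(U\le\Lambda/2)\le\exp\Big(-\frac{\Lambda^2}{32\sum_jN_j^2}\Big).
\]
Let $n=\max_jN_j$. Since $k/H_k$ is nondecreasing, $\sum_jN_j^2\le\Lambda n/H_n$. Therefore
\[
\frac{\Lambda^2}{\sum_jN_j^2}\ge\frac{\Lambda H_n}{n}\ge\max\{H_n^2,N/n\}\ge\min\{\tfrac14\ln^2N,\sqrt N\}.
\]
For $N\ge N_0$, the run thus sees every record with probability at most $N^{-4}$.

Finally, the probability of ending in $F$ without seeing $i$ is at most $P^i(F)$. Indeed, deleting all occurrences of $i$ from the generated draws leaves such a run unchanged. A sum over $i$ concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:sim}}
\begin{proof}
Divide the draws into $R$ windows of length at most $t$. Each window contains at most $tN\le N^3$ evaluations.

A \emph{schedule} $\omega$ labels each window by a record or by the symbol $*$, and uses $*$ at most $R/N^3$ times. There are at most $(N+1)^R\le N^{2R}$ schedules. In the $\omega$-run of the method, record $i$ is withheld in the windows labelled $i$. Nothing is withheld in the windows labelled $*$.

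\medskip\noindent\emph{Step 1: withholding records.}
Fix a sharing and the random string. Call a transition of one window, from a given state to a state $y$, \emph{bad} if $P^i(y)<N^{-12}P(y)$ for all $i$. Apply Lemma \ref{lem:window} to the set of such $y$. A transition is bad with probability at most $2N^{-4}+2N^{-5}\le3N^{-4}$. By Markov's inequality, more than $R/N^3$ transitions are bad with probability at most $3/N\le1/3$.

Take any other sequence of states at the ends of the windows. Label its bad windows by $*$, and each remaining window by a record $i$ with $P^i(y)\ge N^{-12}P(y)$. Under this schedule the sequence keeps at least a fraction $N^{-12R}$ of its probability. Thus
\[
\sum_\omega\Pr(\omega\text{-run outputs in }\mathcal W)\ge N^{-12R}\big(\Pr(\text{output in }\mathcal W)-\tfrac13\big).
\]
Now average over the random string. For every sharing of $z$, a uniformly chosen schedule gives an output in $\mathcal W$ with probability at least $\frac13N^{-14R}$.

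\medskip\noindent\emph{Step 2: sharing one coefficient.}
Let $x\in[-1,1]$, and read record indices modulo $N$. Define two kinds of laws on $\mathbb R^N$.
\begin{itemize}
\item $\nu_x$ is the law of $(x+V_k-V_{k+1})_k$, where $V$ is uniform on the centered cube of half-side $2N^2-N|x|$.
\item $\nu_x^i$ is the law of $(V_k-V_{k+1}+Nx\mathbf 1_{k=i})_k$, where $V$ is uniform on the centered cube of half-side $2N^2$.
\end{itemize}
A vector from $\nu_x$ has average $x$ and entries of magnitude at most $5N^2$. Under $\nu_x^i$, all entries except the $i$-th can be generated without knowing $x$.

Let $D_k=(i-k)\bmod N$, so that $D_k-D_{k+1}=1-N\mathbf 1_{k=i}$. The translation $V\mapsto V+xD$ maps the smaller cube into the larger one. The second formula at $V+xD$ equals the first formula at $V$. Comparing volumes, we obtain the inequality of measures
\begin{equation}\label{eq:dom}
\nu_x^i\ge\Big(1-\frac{|x|}{2N}\Big)^N\nu_x\ge e^{-|x|}\nu_x.
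\end{equation}

\medskip\noindent\emph{Step 3: the parallel algorithm.}
The algorithm chooses a uniform schedule and simulates the $\omega$-run. It generates the column $X_{\cdot,\alpha}$ when $\alpha$ is first active at an evaluated point.

In a window labelled $i$, new columns are drawn from $\nu^i_{z_\alpha}$. Record $i$ does not occur in this window, so the new coefficients $z_\alpha$ are not yet needed. At the end of the window, the algorithm queries all the evaluated points in one round and fills in the missing entries.

In a window labelled $*$, it spends one round on each evaluation and draws new columns from $\nu^1_{z_\alpha}$. Altogether it uses at most $R+(R/N^3)N^3=2R$ rounds. It returns the output of the simulated method, or $0$ if the run aborts.

For the analysis, prepare independently for each $\alpha$ a column from $\nu_{z_\alpha}$ and a coin with heads probability $e^{-|z_\alpha|}$. By (\ref{eq:dom}), any of the laws $\nu^i_{z_\alpha}$ can be sampled by using the prepared column on heads and a residual law on tails. All coins show heads with probability $e^{-\|z\|_1}$. Given this event, the simulation is exactly the $\omega$-run on a sharing of $z$ chosen in advance. Step 1 now gives the stated bound.
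\end{proof}

\subsection{Proof of Lemma \ref{lem:tree}}
\begin{proof}
We may assume $T\ge1$. Apply Theorem \ref{th:sim}, with $\|z\|_1=M$. By averaging, we can fix the coins of the parallel algorithm so that its output touches the correct leaf for at least $\frac13e^{-M}N^{-14R}Q^M$ leaves. We bound this number by counting the possible sequences of answers.

Given a leaf, let $v_r$ be the deepest node of its path touched in the first $r$ rounds, starting from the root $v_0$. Let $v_r'$ be the next node of the path, or $v_r$ itself if it is the leaf. By Definition \ref{def:tree}, a node active in round $r$ has coefficient one exactly when it lies on the path to $v_r'$. So $v_r'$ determines the answers of that round.

The depths of $v_1,\dots,v_{2R}$ are nondecreasing and can be chosen in at most $2^{M+2R}$ ways. Fix them and the answers before round $r$. If the depth does not change, then $v_r=v_{r-1}$. Otherwise $v_r$ is one of the at most $\beta N^3$ nodes of the given depth touched in round $r$. There are then at most $Q$ choices of $v_r'$.

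Each output touches at most $\beta$ leaves. Hence
\[
\tfrac13e^{-M}N^{-14R}Q^M\le\beta\,2^{M+2R}(\beta N^3Q)^{2R}.
\]
Since $Q=32\beta N$, we have $Q/(2e)\ge\sqrt Q$ and $\beta N^3Q\le Q^4$. It follows that $Q^{M/2}\le3\beta\,4^RQ^{22R}\le Q^{24R}$. Thus $R\ge M/48$, and $T\ge(R-1)t\ge Mt/96$.
\end{proof}

\subsection{Proof of Theorem \ref{th:general}}
\begin{proof}[Proof of part 1]
Put
\[
\theta=\frac1{10\kappa},\quad\mu=\frac54,\quad\gamma=\frac\kappa{16},\quad
M=\Big\lfloor\frac{\sqrt\kappa}{400}\ln\frac1\varepsilon\Big\rfloor.
\]
Let $\beta_0=\lceil16/\theta^2\rceil$, $\beta=2\beta_0$, $Q=32\beta N$ and $D=\lceil2\beta_0M\ln Q\rceil+1$. The hypotheses give $M\ge96$ and $MD\le d$.

\medskip\noindent\emph{Directions.}
Choose $Q^M$ independent uniform vectors from $\{\pm D^{-1/2}\}^D$. If $\Sigma$ is the sum of $\beta_0$ given ones, then $D|\Sigma|^2/\beta_0$ is a sum of $D$ independent squares $\xi^2$. Each $\xi$ is $1$-subgaussian, so $Ee^{\xi^2/4}\le\sqrt2$. Therefore
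\[
\Pr(|\Sigma|^2\ge4\beta_0)\le2^{D/2}e^{-D}\le e^{-D/2}.
\]
Since $Q^{M\beta_0}e^{-D/2}<1$, we can fix a list in which every such sum has $|\Sigma|^2<4\beta_0$. Give the nodes of each depth distinct members $u_\alpha$ of this list.

Let $w_1,\dots,w_M\in\mathbb R^D$ be the first $M$ blocks of coordinates of $W$. Put $w_0=\kappa^{-1/2}u_{\rm root}$, a constant. Say that $W$ touches a node $\alpha$ of depth $l$ if
\[
|\langle u_\alpha,w_l\rangle|>\theta|w_l|/2.
\]
If $\beta_0$ touched nodes of one depth had inner products of the same sign, their vectors would have a sum of squared norm greater than $\beta_0^2\theta^2/4\ge4\beta_0$. So at most $\beta$ nodes of each depth are touched.

\medskip\noindent\emph{Dictionary.}
Let $\varphi_0(W)=\mu|W|^2/2$. For a node $\alpha$ of depth $l$ with parent $\alpha'$, let
\[
\varphi_\alpha(W)=\frac\gamma2\Big(\langle u_{\alpha'},w_{l-1}\rangle-\langle u_\alpha,w_l\rangle-\theta\sqrt{|w_{l-1}|^2+|w_l|^2}\Big)_+^2.
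\]
If neither $\alpha$ nor $\alpha'$ is touched, the expression in parentheses is nonpositive, and $\alpha$ is inactive. We thus have an $(M,\beta)$-tree.

\medskip\noindent\emph{Assumptions.}
Consider $\frac12f_+^2$, where $f(y)=\langle b,y\rangle-\theta|y|$ and $|b|=\sqrt2$. This function is $C^1$. Where $f>0$, its Hessian is
\[
(b-\theta\hat y)(b-\theta\hat y)^T-\theta\frac{f(y)}{|y|}(I-\hat y\hat y^T),\qquad\hat y=y/|y|,
\]
with eigenvalues in $[-2\theta,3]$. On any line, the set $\{f>0\}$ is an interval, and the function vanishes outside it. So these curvature bounds hold along every line.

Each block $w_l$ occurs in at most two terms of a path. The curvature of $J^z$ therefore lies in $[\mu-4\theta\gamma,\ \mu+6\gamma]\subseteq[1,\kappa]$. Also $J^z\ge0$ and $J^z(0)\le\gamma/(2\kappa)\le1$. Every sharing thus satisfies $A_1$ and $A_2$. At most $\beta(Q+1)$ nodes of each depth are active at any point, so the smoothness constants of the components are polynomial in $N\kappa$.

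\medskip\noindent\emph{The minimizer.}
Fix a leaf, and let $u_l$ be the vector at depth $l$ of its path. The objective is invariant under orthogonal maps of block $l$ that fix $u_l$. Its unique minimizer therefore has $w_l=\zeta_lu_l$. Here $\zeta_0=\kappa^{-1/2}$, and $\zeta_1,\dots,\zeta_M$ minimize
\[
\sum_{k=1}^M\Big[\frac\mu2\zeta_k^2+\frac\gamma2\Big(\zeta_{k-1}-\zeta_k-\theta\sqrt{\zeta_{k-1}^2+\zeta_k^2}\Big)_+^2\Big].
\]

Given $\zeta_l=x$, minimize the terms with $k>l$. The minimum is zero for $x\le0$, and by homogeneity it equals $v_lx_+^2/2$ for some $v_l\ge0$. Testing with a geometric sequence of ratio $1-\kappa^{-1/2}$ gives
\[
v_l\le\sqrt\kappa\,(\mu+\gamma/\kappa)=\tfrac{21}{16}\sqrt\kappa.
\]
If $\zeta_{l-1}>0$, the ratio $\rho=\zeta_l/\zeta_{l-1}$ minimizes
\[
\mu\rho^2+v_l\rho_+^2+\gamma\big(1-\rho-\theta\sqrt{1+\rho^2}\big)_+^2.
\]
The derivative is negative for $\rho\le0$ and positive for $\rho\ge1$. So $0<\rho<1$, and stationarity gives $(\mu+v_l)\rho\ge\gamma(1-\rho-\sqrt2\theta)$. Since $(\mu+v_l)/\gamma\le36/\sqrt\kappa$,
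\[
\rho\ge\frac{1-\sqrt2\theta}{1+36/\sqrt\kappa}\ge e^{-40/\sqrt\kappa}.
\]
By induction, $\zeta_M^2\ge\kappa^{-1}e^{-80M/\sqrt\kappa}\ge\varepsilon^{1/5}/\kappa$.

If $W$ does not touch the leaf, then
\[
|w_M-\zeta_Mu_M|^2\ge|w_M|^2-\theta\zeta_M|w_M|+\zeta_M^2\ge\zeta_M^2/2.
\]
Strong convexity gives $J^z(W)-J_*\ge\varepsilon^{1/5}/(4\kappa)>\varepsilon$. Every $\varepsilon$-optimal point therefore touches the leaf, and Lemma \ref{lem:tree} applies.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\Phi=J(W)-J_*+\frac12|Z-W_*|^2$. We first recall the standard estimate for an exact step. Write $g=\nabla J(Y)$. Then $J(W^+)\le J(Y)-|g|^2/(2\kappa)$. Using $\tau(Z-Y)=Y-W$, we also have
\[
\begin{aligned}
\tfrac12|Z^+-W_*|^2\le{}&\tfrac{1-\tau}2|Z-W_*|^2+(1-\tau)\langle g,W-Y\rangle\\
&+\tau\big(\tfrac12|Y-W_*|^2+\langle g,W_*-Y\rangle\big)+\tfrac1{2\kappa}|g|^2.
\end{aligned}
\]
Adding the two inequalities and using strong convexity gives $\Phi^+\le(1-\tau)\Phi$.

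Choose $q$ so that $\eta:=q\sqrt d=\sqrt\varepsilon/(4\kappa)$. The census error and the rounding move each of $W^+$ and $Z^+$ by at most $\eta$. Since $|\nabla J|^2\le2\kappa(J-J_*)$, the function $\sqrt{J-J_*}$ is $\sqrt{\kappa/2}$-Lipschitz. These errors therefore change $\sqrt\Phi$ by at most $\sqrt\kappa\,\eta$. From $\Phi_0\le2$ we obtain
\[
\sqrt{\Phi_k}\le\sqrt2\,(1-\tau)^{k/2}+2\kappa\eta=\sqrt2\,(1-\tau)^{k/2}+\sqrt\varepsilon/2.
\]
So $K=\lceil\sqrt\kappa\,\ln(8/\varepsilon)\rceil$ iterations suffice.

Throughout the run $\Phi_k\le4$. Hence $|W|,|Z|\le5$, and Lemma \ref{lem:census} applies with $\Gamma=3\kappa$. The vectors and counters take $O(d\ln(N\kappa d/\varepsilon))$ bits, which is at most $S/2$. The expected number of draws is $O(KT_*)$. Stopping at three times this bound loses probability at most $1/3$.
\end{proof}

\subsection{Proof of Theorem \ref{th:convex}}
\begin{proof}[Proof of part 1]
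Let $\mu=3/2$, $\beta=1$, $Q=32N$ and $\varphi_0(W)=\mu|W|^2/2$. The remaining functions depend on one coordinate only, so we write the construction for $d=1$.

Fix a smooth function $\psi$ supported in $[-1,1]$, with $\psi(x)=x$ for $|x|\le1/2$. Let $B=\max|\psi''|\ge1$ and $\delta=1/(45BN^2Q^2)$. Put
\[
M=\Big\lfloor\frac{\ln(1/(2\varepsilon))}{2\ln(1/\delta)}\Big\rfloor.
\]
Since $1/\delta=O(N^4)$, we have $M\ge96$ and $M\ge a\ln(1/\varepsilon)/\ln N$.

Give the root the center $0$. If a node $\alpha$ of depth $l$ is child number $b\in\{1,\dots,Q\}$ of $\alpha'$, give it the center $x_\alpha=x_{\alpha'}+3b\delta^l$. Let $I_\alpha=[x_\alpha-\delta^l,x_\alpha+\delta^l]$. The intervals of the children of a node are disjoint and lie in the interior of the middle half of its interval. A point touches a non-root node $\alpha$ if it lies in $I_\alpha$. Define
\[
\varphi_\alpha(W)=-\mu\,(x_\alpha-x_{\alpha'})\,\delta^{l-1}\,\psi\Big(\frac{W-x_{\alpha'}}{\delta^{l-1}}\Big).
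\]
This function is supported in $I_{\alpha'}$, so we have an $(M,1)$-tree.

The second derivative $\varphi_\alpha''$ vanishes on the middle half of $I_{\alpha'}$ and has magnitude at most $3\mu Q\delta B$. At any point, therefore, at most $Q$ of these second derivatives are nonzero. For every sharing,
\[
|J_i''-\mu|\le5N^2\cdot Q\cdot3\mu Q\delta B=\tfrac12.
\]
Every component thus has curvature in $[1,2]$.

Let $\alpha$ be the leaf. On $I_\alpha$ all terms of its path are linear, and their slopes telescope to give $(J^z)'(W)=\mu(W-x_\alpha)$. So $W_*=x_\alpha\in[-\frac12,\frac12]$, and $A_1$--$A_3$ hold. If $W\notin I_\alpha$, then $J^z(W)-J_*>\delta^{2M}/2\ge\varepsilon$. Lemma \ref{lem:tree} concludes the proof.
\end{proof}

\begin{proof}[Proof of part 2]
Write $e(W)=J(W)-J_*$. The box $[-2,2]^d$ contains $W_*$ and has diameter $4\sqrt d$. Take $1/q$ to be an integer, so that rounding preserves the box, and put $\eta=q\sqrt d$.

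The index in an inner step is uniform on all records. Hence $v=\nabla J_i(W)-\nabla J_i(Y)+\nabla J(Y)$ has mean $\nabla J(W)$. Under $A_3$ it satisfies $E|v|^2\le4\kappa(e(W)+e(Y))$, as shown in the proof of Theorem 1 of \cite{SVRG}.

The census error and the rounding move the new iterate by at most $\eta$. They change its squared distance to $W_*$ by at most $8\sqrt d\,\eta$. Since $\kappa h\le N^{-1/20}\le1/4$,
\[
E|W^+-W_*|^2\le|W-W_*|^2-h\,e(W)+4\kappa h^2e(Y)+8\sqrt d\,\eta.
\]
Sum this over $m$ steps and use $|Y-W_*|^2\le2e(Y)$. The uniformly chosen iterate that ends the inner loop satisfies
\[
E\,e(W)\le\Big(\frac2{hm}+4\kappa h\Big)e(Y)+\frac{8\sqrt d\,\eta}h
=6\sqrt{\frac\kappa m}\,e(Y)+\frac{8\sqrt d\,\eta}h.
\]
For $N\ge N_0$ we have $6\sqrt{\kappa/m}\le N^{-1/40}\le1/2$. Take $K=\lceil40\ln(12/\varepsilon)/\ln N\rceil$ and $1/q=\lceil192d/(h\varepsilon)\rceil$. The final expected gap is at most $\varepsilon/12+16dq/h\le\varepsilon/6$. So the gap exceeds $\varepsilon$ with probability at most $1/6$.

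Lemma \ref{lem:census} applies with $\Gamma=4\kappa\sqrt d$. The vectors and counters again take $O(d\ln(N\kappa d/\varepsilon))$ bits. The expected number of draws is $O(KT_*)$, and stopping at six times this bound loses a further probability of at most $1/6$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:lambda}}
\begin{proof}
By Markov's inequality, $bk$ draws reach accuracy $\varepsilon=3\lambda^{2(k-k_0)}$ with probability at least $2/3$. Since $\lambda^{k-k_0}\le1/3$, we have $\ln(1/\varepsilon)\ge(k-k_0)\ln(1/\lambda)\ge k(1-\lambda)/2$. Part 1 of Theorem \ref{th:convex} gives $bk\ge aT_*k(1-\lambda)/(2\ln N)$, as required.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cyclic}}
\begin{proof}
If $N<128S$, then $N^2/S\le128T_*$ and there is nothing to prove. Otherwise, let $n$ be the class size, $g=\lfloor n/2\rfloor$ and $K=\lfloor N/(128S)\rfloor$.

Repeat Case 1 of Lemma \ref{lem:window} with blocks of $Cg$ consecutive draws. Each block contains $g$ draws from every class. The classes are sampled independently, so the exponential-moment bound holds jointly for all $N$ indicators. Thus (\ref{eq:energy}) holds with $i$ ranging over all records, and $24SK\le N/4$.

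The conclusion of Lemma \ref{lem:window} follows for every $t\le KCg$, where $N^2/(768S)\le KCg<N^2$. The later lower-bound proofs use only that conclusion and $t\le N^2$. We may therefore take the window length to be the larger of $KCg$ and $\lfloor T_*/1000\rfloor$, which is at least $a(T_*+N^2/S)$.
\end{proof}

\end{document}
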